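# Perturbed Amplitude Flow for Phase Retrieval with Correlated Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of $x\in\mathbb H^n$ ($\mathbb H=\mathbb R$ or $\mathbb C$) from magnitudes $b_j=|a_j^*x|$, $j=1,\dots,m$, by Perturbed Amplitude Flow (PAF). Gao, Sun, Wang and Xu proved that PAF converges linearly to a fixed signal when the $a_j$ are $\mathcal O(n)$ independent Gaussian vectors. We remove the independence assumption. For jointly Gaussian standard vectors with arbitrary correlations, PAF converges linearly to every signal once $m\ge Cn_A$, where $n_A$ is an explicit effective dimension that equals $n$ in the independent case. No logarithmic factor is lost. The theorem holds for every perturbation level $\alpha\ge0$ and every step size $\mu\le1$, and each step multiplies the squared error by at most $1-\mu/(4(1+\alpha))$. In particular, PAF recovers all signals from one random convolution of length $\mathcal O(n\log n)$, an order that is sharp for this iteration. It also recovers all signals from short-time Fourier magnitudes taken with a constant number of random windows at any $\lceil\log n\rceil$ shifts.

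## I. Introduction

### A. Problem Setup and Related Work

Phase retrieval asks for a vector $x\in\mathbb H^n$, up to a unimodular factor, given

$$b_j=|a_j^*x|,\qquad j=1,\dots,m.$$

Most guarantees for non-convex methods assume that the $a_j$ are independent standard Gaussian vectors. In that model Wirtinger Flow [2] converges from a spectral initial point with $\mathcal O(n\log n)$ measurements. Truncated and amplitude-based gradient methods [3]–[5] and alternating projections [6] need only $\mathcal O(n)$.

Gao, Sun, Wang and Xu [1] introduced the **perturbed amplitude-based model**. With their choice of perturbation it reads

$$\min_z\ f_\alpha(z)=\frac1m\sum_{j=1}^m\Big(\sqrt{|a_j^*z|^2+\alpha b_j^2}-\sqrt{(1+\alpha)b_j^2}\Big)^2,\tag{1}$$

and PAF is gradient descent on (1). Their main result [1, Theorem II.1] concerns a fixed signal, $m\ge Cn$ independent Gaussian vectors and $0.37\le\alpha\le29$. Within relative distance $1/10$ of the signal, a step of size $\mu=\beta_\alpha/1.001^2$ multiplies the squared error by at most $1-\mu\beta_\alpha$. The constant $\beta_\alpha$ is at most about $0.011$. Later work on related real losses established benign landscapes [7] and convergence from a small random start [8] with $\mathcal O(n)$ measurements, again for independent vectors.

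Physical devices reuse the same randomness for many measurements, so their measurement vectors are strongly dependent. Such models have been treated one at a time.

- For **random convolutions**, Qu, Zhang, Eldar and Wright [9] proved that a weighted amplitude flow recovers a fixed signal when $m\gtrsim(\|C_x\|^2/\|x\|^2)\,n\operatorname{polylog}n$. Here $C_x$ is the circulant matrix generated by $x$, and the first factor can be as large as $n$.
- For **coded diffraction patterns** with bounded masks, the number of patterns needed by PhaseLift has decreased from $\mathcal O(\log^4n)$ [10] to $\mathcal O(\log^2n)$ [11] and then to $\mathcal O(\log n)$ [12]. Stability and overparameterized landscapes are studied in [13]. Without resampling, the Gauss–Newton method recovers a fixed signal from $\mathcal O(\log^6n)$ patterns [14].
- For the **short-time Fourier transform**, non-convex methods were studied in [15].

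### B. Our Contribution: PAF Without Independence

We make one assumption on the measurements.

> **(G)** The real and imaginary parts of all entries of $a_1,\dots,a_m$ are jointly Gaussian, and each $a_j$ is a standard Gaussian vector in $\mathbb H^n$.

Let $A=[a_1,\dots,a_m]^*$, and let $g$ be a standard Gaussian vector in $\mathbb H^n$. Define

$$\|h\|_A^2=\big\|\mathbb E\,(Ah)(Ah)^*\big\|,\qquad n_A=\mathbb E\|g\|_A^2,\qquad \sigma_A=\max_{\|h\|=1}\|h\|_A.\tag{2}$$

The norm $\|\cdot\|_A$ is deterministic and depends only on the covariance of $A$. We call $n_A$ the *effective dimension*. Jensen's inequality gives $\sigma_A^2\le n_A$. For independent vectors, $n_A=n$ and $\sigma_A=1$.

Theorem II.1 shows that PAF converges linearly as soon as $m\ge Cn_A$. It compares with [1] as follows.

| | [1, Theorem II.1] | Theorem II.1 below |
|---|---|---|
| Measurement vectors | independent | arbitrarily correlated |
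| Sample size | $m\ge Cn$ | $m\ge Cn_A$ |
| Signals | one fixed signal | all simultaneously |
| Perturbation | $0.37\le\alpha\le29$ | every $\alpha\ge0$ |
| Step size | at most $0.011$ | every $\mu\in(0,1]$ |
| Squared-error factor at $\alpha=0.826$ | about $0.99988$ | $0.864$ with $\mu=1$ |

The formula in [1, Remark IV.1] gives $\beta_\alpha<1/(20(1+\alpha))$, so our theorem contains theirs. For a structured model, one only has to estimate the expectation $n_A$. For example, this replaces the bound of [9] by $m\ge Cn\log(2n)$ for all signals.

The main ingredient is Lemma II.2. It states that when $m\ge Cn_A$, the entries of $Ah$ have a nearly Gaussian empirical distribution for every $h$. The closest results we know are these two. Krahmer, Mendelson and Rauhut [16] control $\|Ah\|^2$ through a $\gamma_2$ functional of $\|\cdot\|_A$, whose square can exceed $n_A$ by logarithmic factors. Cherapanamjeri and Nelson [17] prove a uniform Gaussian law for $\mathcal O(\log^5n)$ stacked randomized Hadamard matrices.

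Our proof uses several known ideas. Exposing the randomness scale by scale appears in [17]. Conditioning on a bad event and applying a transport inequality goes back to Marton [18] and Talagrand [19]. Bounding the effect of an adaptive choice by its entropy is the principle of [20]. Lemma A.1 is a form of Talagrand's ellipsoid theorem [21, Section 4.1], which is applied to random matrices in [21], [22]. What we add is an exposure rule that follows the conditional means of both the vector $h$ and the approximation error. Martingale orthogonality then lets the errors at different scales add in squares.

The convergence statement is local and is combined with a spectral initialization. Non-Gaussian measurements are not covered, and we do not claim that $m\gtrsim n_A$ is necessary for every covariance.

### C. Notations

A standard Gaussian vector has law $\mathcal N(0,I)$ over $\mathbb R$ and $\mathcal N(0,I/2)+\mathrm i\,\mathcal N(0,I/2)$ over $\mathbb C$. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $p_-=\max(-p,0)$. Shannon entropy is denoted by $H$ and the quadratic Wasserstein distance by $W_2$. The letters $C,c$ denote positive constants that may change from line to line. They are absolute unless a subscript shows a dependence.

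Let $x_z$ be a unimodular multiple of $x$ nearest to $z$, and put

$$\operatorname{dist}(z,x)=\|z-x_z\|,\qquad \mathcal S_x(\rho)=\{z:\operatorname{dist}(z,x)\le\rho\|x\|\}.$$

For unit vectors $x,h$, let $\widehat\pi_{x,h}$ be the empirical law of the $m$ pairs $(a_j^*x,a_j^*h)$. Let $\pi_{x,h}$ be the law of $(g^*x,g^*h)$. Assumption (G) is in force throughout.

## II. Perturbed Amplitude Flow Algorithm

### A. Initialization

We keep the initialization used in [1], which is due to Gao and Xu [23]. Set

$$\lambda^2=\frac1m\sum_{j=1}^m b_j^2,\qquad Y=\frac1m\sum_{j=1}^m\big(\gamma-e^{-b_j^2/\lambda^2}\big)a_ja_j^*,$$

where $\gamma=1/2$ over $\mathbb C$ and $\gamma=1/\sqrt3$ over $\mathbb R$. Let $z_0$ be an eigenvector for the largest eigenvalue of $Y$, scaled to have norm $\lambda$.

**Lemma II.1.** *If $m\ge Cn_A$, then with probability at least $1-\exp(-cm/\sigma_A^2)$ we have $z_0\in\mathcal S_x(1/10)$ for every $x\ne0$.*

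### B. Gradient Descent Iteration

The PAF update is

$$z_{k+1}=z_k-\mu\nabla f_\alpha(z_k),\qquad \nabla f_\alpha(z)=\frac1m\sum_{j=1}^m\Bigg(1-\sqrt{\frac{(1+\alpha)b_j^2}{|a_j^*z|^2+\alpha b_j^2}}\Bigg)a_ja_j^*z.\tag{3}$$

A summand with $a_j^*z=0$ is taken to be zero. The case $\alpha=0$ is the unperturbed amplitude flow.

Convergence follows from two lemmas, which are proved in Section IV. Define the event

$$\mathcal E(\varepsilon)=\big\{W_2(\widehat\pi_{x,h},\pi_{x,h})\le\varepsilon\ \text{ for all unit vectors }x,h\in\mathbb H^n\big\}.$$

**Lemma II.2.** *For every $\varepsilon>0$, if $m\ge C_\varepsilon n_A$, then*

$$\mathbb P(\mathcal E(\varepsilon))\ge1-\exp(-c_\varepsilon m/\sigma_A^2).$$

The second lemma is deterministic. It combines the smoothness and curvature conditions in a single inequality, in the style of the regularity condition of [2].

**Lemma II.3.** *There is an absolute $\varepsilon_0>0$ such that on $\mathcal E(\varepsilon_0)$, for all $x\ne0$, $\alpha\ge0$ and $z\in\mathcal S_x(1/10)$,*

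$$2\operatorname{Re}\langle\nabla f_\alpha(z),z-x_z\rangle\ge\|\nabla f_\alpha(z)\|^2+\frac{\operatorname{dist}^2(z,x)}{4(1+\alpha)}.\tag{4}$$

**Theorem II.1.** *There are absolute constants $C,c>0$ with the following property. Assume (G) and $m\ge Cn_A$. With probability at least $1-\exp(-cm/\sigma_A^2)$, simultaneously for all $x\ne0$, $\alpha\ge0$, $\mu\in(0,1]$ and $z_0\in\mathcal S_x(1/10)$, the iterates (3) satisfy*

$$\operatorname{dist}^2(z_{k+1},x)\le\Big(1-\frac{\mu}{4(1+\alpha)}\Big)\operatorname{dist}^2(z_k,x),\qquad k\ge0.$$

*On the same event, PAF with the initialization of Section II-A satisfies, for every $x\neq0$,*

$$\operatorname{dist}(z_k,x)\le\frac1{10}\Big(1-\frac{\mu}{4(1+\alpha)}\Big)^{k/2}\|x\|.$$

*Proof.* Work on the intersection of $\mathcal E(\varepsilon_0)$ and the event of Lemma II.1. Since $m/\sigma_A^2\ge m/n_A\ge C$, the two failure probabilities can be combined by adjusting the constants. If $z_k\in\mathcal S_x(1/10)$, then (4) gives

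$$\begin{aligned}\operatorname{dist}^2(z_{k+1},x)&\le\|z_k-x_{z_k}-\mu\nabla f_\alpha(z_k)\|^2\\&\le\Big(1-\frac{\mu}{4(1+\alpha)}\Big)\operatorname{dist}^2(z_k,x)-\mu(1-\mu)\|\nabla f_\alpha(z_k)\|^2.\end{aligned}$$

Thus $z_{k+1}\in\mathcal S_x(1/10)$, and both claims follow by induction. ∎

## III. Structured Measurement Models

### A. Sampling Rates

In this section $\mathbb H=\mathbb C$, and $d,d_1,\dots,d_L$ are independent standard Gaussian vectors with cyclic indices.

**Corollary III.1.** *The conclusions of Theorem II.1 hold in each of the following models.*

1. ***Random convolution.*** *Here $d\in\mathbb C^m$, $m\ge Cn\log(2n)$, and*
$$b_j=\Big|\sum_{i=0}^{n-1}d_{j-i}x_i\Big|,\qquad j\in\mathbb Z_m.$$
2. ***Short-time Fourier transform.*** *Here $d_l\in\mathbb C^n$, the set of shifts $\mathcal T\subset\mathbb Z_n$ is nonempty and otherwise arbitrary, $L\ge C(1+\log n/|\mathcal T|)$, and*
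$$b_{l,s,k}=\Big|\sum_{i=0}^{n-1}d_{l,i-s}\,x_i\,e^{-2\pi\mathrm i\,ik/n}\Big|,\qquad l\le L,\ s\in\mathcal T,\ k\in\mathbb Z_n.$$
3. ***Partial coded diffraction.*** *Here $d_l\in\mathbb C^n$, the matrix $U$ consists of any $q$ distinct rows of the unnormalized Fourier matrix, $L\ge C(n/q+\log q)$, and*
$$b^{(l)}=|U\operatorname{diag}(d_l)x|,\qquad l\le L.$$

*Proof.* All three models satisfy (G), so it suffices to estimate $n_A$.

1. Let $\widehat h(k)=\sum_ih_ie^{-2\pi\mathrm i\,ik/m}$. The map $d\mapsto Ah$ is circulant, so $\|h\|_A=\max_k|\widehat h(k)|$. Each $|\widehat g(k)|^2/n$ is a standard exponential variable. A union bound gives $n_A\le n(1+\log m)$.

2. Parseval's identity gives $\|h\|_A^2=n\max_i\sum_{s\in\mathcal T}|h_{i+s}|^2$. Since $\mathbb Ee^{|g_i|^2/2}=2$, Jensen's inequality yields $n_A\le2n\log(n2^{|\mathcal T|})$. The number of measurements is $m=Ln|\mathcal T|$.

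3. Let $\sqrt q\,u_i$ be the columns of $U$. Then $\|u_i\|=1$, $\sum_iu_iu_i^*=(n/q)I$ and $\|g\|_A^2=q\|\sum_i|g_i|^2u_iu_i^*\|$. Independent Hermitian matrices satisfy $\mathbb E\operatorname{tr}\exp\sum_iX_i\le\operatorname{tr}\exp\sum_i\log\mathbb Ee^{X_i}$ [24, Lemma 3.4]. For $X_i=|g_i|^2u_iu_i^*/2$ the right side is $q2^{n/q}$. Hence $n_A\le2(n+q\log q)$, while $m=Lq$. ∎

### B. Sharpness

The order $n_A=n$ is optimal for independent vectors. In the convolution model, the logarithm in $n_A$ is also needed.

**Proposition III.1.** *Fix $\alpha\ge0$ and $\mu>0$. In the convolution model, let $n\le m=o(n\log n)$. With probability tending to one, there is a unit signal $x$ for which one step of (3) from $z=1.1x$ leaves $\mathcal S_x(1/10)$.*

*Proof.* Fix $T>0$. The variables $E_k=|\widehat d(k)|^2/m$ are independent standard exponentials. Let $q=\lfloor m/(2n)\rfloor+1$. There are at least $\lfloor2n/3\rfloor$ disjoint runs of $q$ consecutive frequencies. The probability that all $E_k$ in a given run exceed $T$ is $e^{-Tq}=n^{-o(1)}$. So with probability tending to one such a run exists. Let $k_0$ be its first frequency.

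Take $x_i=n^{-1/2}e^{2\pi\mathrm i\,ik_0/m}$. The formula for the Dirichlet kernel gives $|\widehat x(k)|^2\ge4n/\pi^2$ throughout the run. Therefore

$$\frac1m\|Ax\|^2=\frac1m\sum_kE_k|\widehat x(k)|^2\ge\frac T5.$$

By (3), $\nabla f_\alpha(1.1x)=c_\alpha A^*Ax/m$ with $c_\alpha>0$. The next iterate has norm at least $\mu c_\alpha T/5-1.1$, which exceeds $2$ for large $T$. ∎

## IV. Proof of the Main Lemmas in Section II

We use the fact that $W_2$ convergence is equivalent to weak convergence together with convergence of second moments [25, Theorem 6.9]. The laws $\pi_{x,h}$ depend only on $x^*h$, so they lie in a $W_2$-compact family that does not depend on $n$.

### A. Proof of Lemma II.2

First let $\mathbb H=\mathbb R$. Write $A$ as a linear function of a standard Gaussian vector $d\in\mathbb R^D$. For $h\in\mathbb R^n$ and $w\in\mathbb R^m$, define matrices $M_h$ and $N_w$ by

$$M_hd=\frac{Ah}{\sqrt m},\qquad N_wh=M_h^\top w.$$

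They are linear in $h$ and $w$, respectively. Put

$$\kappa=\frac{n_A}m,\qquad \ell_k=2^{-k}\frac{\sigma_A}{\sqrt m}.$$

Every row of $M_h$ has norm $\|h\|/\sqrt m$, and $\|M_h\|=\|h\|_A/\sqrt m$. Thus $\ell_0^2\le\kappa$ and

$$\|M_h\|\le\ell_0\|h\|,\qquad\|M_h\|_F=\|h\|,\qquad\|N_w\|_F^2=\mathbb E\|M_g^\top w\|^2\le\kappa\|w\|^2.\tag{5}$$

The next proposition says that a random entry of $Ah$ is nearly Gaussian even when $h$ is chosen after seeing $A$.

**Proposition IV.1.** *Let $\Omega$ be an event determined by $d$. Let $h$ be a Borel function of $d$ taking finitely many values on the unit sphere. Let $J$ be uniform on $\{1,\dots,m\}$ and independent of $d$. Suppose that*

$$\eta:=\kappa+\ell_0^2\log\frac1{\mathbb P(\Omega)}\le c.$$

*Then the conditional law of $a_J^\top h$ given $\Omega$ is within $W_2$-distance $C\eta^{1/8}$ of $\mathcal N(0,1)$.*

*Proof.* All expectations and entropies in this proof refer to $\mathbb Q=\mathbb P(\cdot\mid\Omega)$. Write $\|X\|_{L^2}^2=\mathbb E\|X\|^2$ and put $\delta=\eta^{1/4}$.

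Lemma A.1 provides functions $Z_0,Z_1,\dots$ of $h$, each determining the earlier ones, with

$$\sum_k\ell_k^2H(Z_k)\le C\kappa/\delta^2.\tag{6}$$

The value of $Z_k$ confines $h$ to a compact convex set of diameter at most $\delta\ell_k$ in the norm $u\mapsto\|M_u\|$.

**Step 1: Exposing $d$.** Fix $K$ with $\ell_K^2D\le1$. For $k=0,\dots,K$ we recursively construct mutually orthogonal random projections $P_k$ of $\mathbb R^D$, and random vectors $\xi_k$ in their ranges. At the start of stage $k$, define

$$\mathcal F_k=\sigma(Z_k,P_0d,\dots,P_{k-1}d),\qquad\Pi_k=I-\sum_{j<k}P_j,$$

$$h_k=\mathbb E[h\mid\mathcal F_k],\qquad G_k=\sum_{j<k}M_{h_j}\xi_j,\qquad w_k=\mathbb E[M_hd\mid\mathcal F_k]-G_k.$$

We fix everywhere-defined Borel versions of all these functions of the exposed data.

For $k<K$, let $P_k$ project onto the span of the vector $\Pi_kM_{h_k}^\top w_k$ and of all eigenvectors of

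$$\Pi_k\big(M_{h_k}^\top M_{h_k}+N_{w_k}N_{w_k}^\top\big)\Pi_k$$

with eigenvalue greater than $\ell_k^2$. Let $P_K=\Pi_K$. Then $P_k$ is $\mathcal F_k$-measurable and $\sum_kP_k=I$. For $k<K$,

$$\|M_{h_k}\Pi_{k+1}\|\le\ell_k,\qquad\|\Pi_{k+1}N_{w_k}\|\le\ell_k,\qquad\Pi_{k+1}M_{h_k}^\top w_k=0,\tag{7}$$

$$\ell_k^2(\operatorname{rank}P_k-1)\le\|M_{h_k}P_k\|_F^2+\|P_kN_{w_k}\|_F^2.\tag{8}$$

It remains to define $\xi_k$. Let $I_k$ be the relative entropy of the conditional law of $P_kd$ given $\mathcal F_k$, with respect to the standard Gaussian law on the range of $P_k$. We claim that

$$\mathbb EI_k\le H(Z_k)+\log\frac1{\mathbb P(\Omega)}.\tag{9}$$

To see this, freeze a value $\zeta$ of $Z_k$. This also fixes $Z_0,\dots,Z_{k-1}$. Our rules then choose each $P_j$, $j\le k$, as a function of $P_0d,\dots,P_{j-1}d$ alone. If these rules are run on an unconditioned standard Gaussian vector, then $P_kd$ is conditionally standard Gaussian on the range of $P_k$, because the projections are mutually orthogonal.

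Under $\mathbb Q(\cdot\mid Z_k=\zeta)$, the law of $d$ has relative entropy $-\log\big(\mathbb P(\Omega)\,\mathbb Q(Z_k=\zeta)\big)$ with respect to the standard Gaussian law. By data processing and the chain rule, this number bounds $\mathbb E[I_k\mid Z_k=\zeta]$. Averaging over $\zeta$ proves (9).

Talagrand's transport inequality [19] states that $W_2^2(\nu,\mathcal N(0,1))$ is at most twice the relative entropy of $\nu$ with respect to $\mathcal N(0,1)$. For an absolutely continuous law $\nu$ on $\mathbb R$, the monotone map is an optimal coupling. Choose an $\mathcal F_k$-measurable orthonormal basis of the range of $P_k$. Apply the monotone map to each coordinate of $P_kd$, conditionally on $\mathcal F_k$ and the preceding coordinates. By the chain rule, this gives a decomposition

$$P_kd=\xi_k+\beta_k,\qquad\mathbb E\|\beta_k\|^2\le2\,\mathbb EI_k.\tag{10}$$

Both summands lie in the range of $P_k$ and are $\mathcal F_{k+1}$-measurable. Given $\mathcal F_k$, the vector $\xi_k$ has law $\mathcal N(0,P_k)$. This completes the construction.

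Use the same definitions of $\mathcal F_k,h_k,G_k,w_k$ for $k=K+1$, so that $\mathcal F_{K+1}=\sigma(d)$. Set

$$G=G_{K+1},\qquad w=M_hd-G,\qquad\omega=\|w\|_{L^2}<\infty.$$

Since $(G_k)$ is a martingale, $w_k=\mathbb E[w\mid\mathcal F_k]$. We will show that $\omega$ is small and that the entries of $\sqrt m\,G$ are nearly Gaussian.

**Step 2: Sums over the stages.** Equations (6), (9) and (10) give

$$B^2:=\sum_k\ell_k^2\,\mathbb E\|\beta_k\|^2\le C\eta/\delta^2=C\delta^2.\tag{11}$$

Since $P_k$ is $\mathcal F_k$-measurable, conditional Jensen and (5) give

$$\begin{aligned}\sum_k\mathbb E\|M_{h_k}P_k\|_F^2&\le\mathbb E\sum_k\|M_hP_k\|_F^2=1,\\ \sum_k\mathbb E\|P_kN_{w_k}\|_F^2&\le\mathbb E\sum_k\|P_kN_w\|_F^2\le\kappa\omega^2.\end{aligned}\tag{12}$$

Combining (8), (12) and the choice of $K$, we get

$$\Lambda^2:=\sum_k\ell_k^2\,\mathbb E\operatorname{rank}P_k=\sum_k\ell_k^2\|\xi_k\|_{L^2}^2\le4+\kappa\omega^2.\tag{13}$$

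For $j\ge k$, both $h_j$ and $h_k$ lie in the convex set specified by $Z_k$. Hence

$$\|M_{h_j-h_k}\|\le\delta\ell_k,\qquad k\le j\le K+1.\tag{14}$$

Write $\Delta h_k=h_{k+1}-h_k$ and $\Delta w_k=w_{k+1}-w_k$, with $h_{-1}=0$ and $w_{-1}=0$. Orthogonality of martingale increments gives

$$\sum_{k=-1}^K\|\Delta h_k\|_{L^2}^2=1,\qquad\sum_{k=-1}^K\|\Delta w_k\|_{L^2}^2=\omega^2.\tag{15}$$

Let $\theta_k=\mathbb E[M_h^\top w\mid\mathcal F_k]$. Expand $h$ and $w$ into martingale increments after time $k$. The cross terms have conditional mean zero, so

$$\theta_k=M_{h_k}^\top w_k+R_k,\qquad R_k=\sum_{j=k}^K\mathbb E\big[M_{\Delta h_j}^\top\Delta w_j\mid\mathcal F_k\big].$$

By (14), $\ell_k^{-1}\|R_{k+1}\|_{L^2}\le\delta\sum_{j>k}2^{k-j}\|\Delta w_j\|_{L^2}$. Young's convolution inequality and (15) then give

$$\sum_k\ell_k^{-2}\|R_{k+1}\|_{L^2}^2\le\delta^2\omega^2.\tag{16}$$

**Step 3: Bounding the error.** We have $d=\sum_k(\xi_k+\beta_k)$, and the $k$-th summands are $\mathcal F_{k+1}$-measurable. Therefore

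$$\omega^2=\mathbb E\langle w,M_hd-G\rangle=\sum_k\mathbb E\big\langle\theta_{k+1}-M_{h_k}^\top w_{k+1},\xi_k\big\rangle+\sum_k\mathbb E\langle P_k\theta_{k+1},\beta_k\rangle.\tag{17}$$

For the first sum, write

$$\theta_{k+1}-M_{h_k}^\top w_{k+1}=N_{w_k}\Delta h_k+M_{\Delta h_k}^\top\Delta w_k+R_{k+1}.$$

The conditional law of $\xi_k$ gives $\mathbb E\|N_{w_k}^\top\xi_k\|^2=\mathbb E\|P_kN_{w_k}\|_F^2$. By Cauchy–Schwarz, (12) and (15), the terms $N_{w_k}\Delta h_k$ contribute at most $\sqrt\kappa\,\omega$ in total. By (13)–(16), each of the other two kinds of term contributes at most $\delta\omega\Lambda$.

For the second sum, write

$$\theta_{k+1}=M_{h_{k+1}}^\top(w_{k+1}-w_{k-1})+N_{w_{k-1}}(h_{k+1}-h_{k-1})+M_{h_{k-1}}^\top w_{k-1}+R_{k+1}.$$

Since $P_k=P_k\Pi_k$, equation (7) at stage $k-1$ and equation (14) show that

$$\|M_{h_{k+1}}P_k\|\le4\ell_k,\qquad\|P_kN_{w_{k-1}}\|\le2\ell_k,\qquad P_kM_{h_{k-1}}^\top w_{k-1}=0.$$

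For $k=0$ these three facts follow from (5) and $w_{-1}=0$. Thus

$$\ell_k^{-1}\|P_k\theta_{k+1}\|_{L^2}\le4\|w_{k+1}-w_{k-1}\|_{L^2}+2\|h_{k+1}-h_{k-1}\|_{L^2}+\ell_k^{-1}\|R_{k+1}\|_{L^2}.$$

By (15) and (16), the Euclidean norm of this sequence in $k$ is at most $4\sqrt2\,\omega+2\sqrt2+\delta\omega\le7\omega+3$. So the second sum in (17) is at most $B(7\omega+3)$.

Using (11), (13) and $\sqrt\kappa\le\delta^2$, we conclude that

$$\omega^2\le\sqrt\kappa\,\omega+2\delta\omega\Lambda+B(7\omega+3)\le C\delta(1+\omega^2).$$

If $\eta$ is below a sufficiently small absolute constant, then $\omega^2\le C\delta$ and $\Lambda\le3$.

**Step 4: The law of an entry.** Let $e_1,\dots,e_m$ be the coordinate vectors and put $X=\sqrt m\,e_J^\top G$. Then $\mathbb E|a_J^\top h-X|^2=\omega^2$. For the filtration $\sigma(J)\vee\mathcal F_k$, the variable $X$ is a sum of conditionally centered Gaussian increments. Their conditional variances add up to

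$$V=m\sum_k\|e_J^\top M_{h_k}P_k\|^2.$$

The same sum with $h$ in place of $h_k$ equals $1$. The triangle inequality and (14) therefore give

$$\mathbb E(\sqrt V-1)^2\le\sum_k\mathbb E\|M_{h-h_k}P_k\|_F^2\le\delta^2\Lambda^2.$$

Also $\mathbb EV\le1$ by (12), so $\mathbb E|V-1|\le2\delta\Lambda$. By Lemma A.2, the law of $a_J^\top h$ is within $W_2$-distance $\omega+\sqrt{2\delta\Lambda}\le C\eta^{1/8}$ of $\mathcal N(0,1)$. ∎

*Completion of the proof of Lemma II.2.* Fix $R\ge1$ and $\varepsilon'\in(0,1)$. Let $\phi(u)$ be one of $\pm u^2$, $\pm\cos(su)$, $\pm\sin(su)$ with $0\le s\le R$, and let $\bar\phi$ be its mean under $\mathcal N(0,1)$. For a finite set $\mathcal H$ of unit vectors, consider

$$\Omega=\Big\{\max_{h\in\mathcal H}\frac1m\sum_j\phi(a_j^\top h)>\bar\phi+\varepsilon'\Big\}.$$

Suppose that $\kappa\le c_1$ and $\mathbb P(\Omega)>e^{-c_1/\ell_0^2}$. Apply Proposition IV.1 to a maximizing $h$, with $\eta\le2c_1$. If $c_1=c_1(R,\varepsilon')$ is small enough, we get $\mathbb E[\phi(a_J^\top h)\mid\Omega]\le\bar\phi+\varepsilon'$. This contradicts the definition of $\Omega$.

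Hence $m\ge n_A/c_1$ implies $\mathbb P(\Omega)\le e^{-c_1m/\sigma_A^2}$. Letting $\mathcal H$ increase to a dense set extends this bound to the whole sphere.

Take a union bound over $\pm u^2$ and over the trigonometric functions with $s$ in a grid of mesh $\varepsilon'$. The second-moment bound controls the values between grid points. Since $m/\sigma_A^2\ge m/n_A$ is large, the number of test functions can be absorbed into the exponent. With probability at least $1-e^{-c_1m/(2\sigma_A^2)}$ we obtain

$$\sup_{\|h\|=1}\Big|\frac1m\|Ah\|^2-1\Big|\le C\varepsilon',\qquad\sup_{\|h\|\le R}\Big|\frac1m\sum_je^{\mathrm i\operatorname{Re}a_j^*h}-\mathbb Ee^{\mathrm i\operatorname{Re}g^*h}\Big|\le C\varepsilon'.\tag{18}$$

If $\mathbb H=\mathbb C$, apply the real result to the forms $h\mapsto\sqrt2\operatorname{Re}a_j^*h$ on $\mathbb R^{2n}$. They satisfy (G), with effective dimension at most $4n_A$ and with $\sigma_A^2$ replaced by at most $2\sigma_A^2$. Using both $h$ and $\mathrm ih$ for the second moment gives (18) again, with adjusted constants.

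Every real linear functional of $(a_j^*x,a_j^*h)$ has the form $\operatorname{Re}a_j^*(s_1x+s_2h)$ with $s_1,s_2\in\mathbb H$. So (18) compares the second moments of $\widehat\pi_{x,h}$ and $\pi_{x,h}$, and also their characteristic functions on the ball of radius $R/2$.

For suitable $R$ and $\varepsilon'$ depending only on $\varepsilon$, these comparisons force $W_2(\widehat\pi_{x,h},\pi_{x,h})\le\varepsilon$. Otherwise there would be a sequence of counterexamples with $R\to\infty$ and $\varepsilon'\to0$. Pass to a subsequence along which the Gaussian laws converge. By Lévy's continuity theorem and convergence of second moments, the empirical laws converge in $W_2$ to the same limit, a contradiction. ∎

### B. Proof of Lemma II.3

We use the following consequence of Skorokhod's representation theorem and uniform integrability.

> **Continuity principle.** Let $\pi_i\to\pi$ in $W_2$ on $\mathbb H^2$, and let $|\Phi_i(y,v)|\le C|v|^2$. Suppose that, for $\pi$-almost every $(y,v)$, we have $\Phi_i(y_i,v_i)\to\Phi(y,v)$ whenever $(y_i,v_i)\to(y,v)$. Then $\int\Phi_i\,d\pi_i\to\int\Phi\,d\pi$.

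After scaling and replacing $x$ by $x_z$, we may write $z=x+\rho h$, where $x,h$ are unit vectors, $x^*h$ is real and $0<\rho\le1/10$. The case $\rho=0$ is trivial. Define

$$\psi(t)=t\Big(1-\sqrt{\frac{1+\alpha}{|t|^2+\alpha}}\Big),\qquad\psi(0)=0.$$

For $s\in\mathbb C$ with $p=\operatorname{Re}s$, define

$$F(s)=p^2-2p_-\min(p_-,|s|^2)-2\cdot\mathbf 1_{\{p\le-1\}}.\tag{19}$$

This function does not depend on $\alpha$. For $y\neq0$, set

$$\Phi_\rho(y,v)=\rho^{-2}|y|^2F(\rho v/y),\qquad\Phi_0(y,v)=|y|^2\big(\operatorname{Re}(v/y)\big)^2,$$

and set both to zero when $y=0$.

We have $|\Phi_\rho|\le3|v|^2$. The map $(\rho,y,v)\mapsto\Phi_\rho(y,v)$ is continuous, including at $\rho=0$, wherever $y\ne0$ and $\rho\operatorname{Re}(v/y)\ne-1$. For each $\rho\le1/10$ the excluded set is $\pi_{x,h}$-null. Lemma A.4 gives $\int\Phi_\rho\,d\pi_{x,h}\ge0.28$, and this extends to $\rho=0$ by dominated convergence.

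The parameters $(\rho,x^*h)$ range over the compact set $[0,1/10]\times[-1,1]$. By the continuity principle, there is therefore an absolute $\varepsilon_0>0$ such that on $\mathcal E(\varepsilon_0)$,

$$\int\Phi_\rho\,d\widehat\pi_{x,h}\ge0.27,\qquad\|A\|^2\le1.01\,m.\tag{20}$$

Let $y_j=a_j^*x$ and $v_j=\rho a_j^*h$. Then $\nabla f_\alpha(z)=m^{-1}\sum_j\Psi_ja_j$, where $\Psi_j=y_j\psi(1+v_j/y_j)$ if $y_j\ne0$ and $\Psi_j=v_j$ otherwise. In both cases,

$$(1+\alpha)\big(2\operatorname{Re}(\bar v_j\Psi_j)-1.01|\Psi_j|^2\big)\ge\rho^2\Phi_\rho(y_j,a_j^*h)-0.01|v_j|^2.$$

This is Lemma A.3 when $y_j\ne0$, and it is immediate when $y_j=0$. By (20), $\|\nabla f_\alpha(z)\|^2\le1.01\,m^{-1}\sum_j|\Psi_j|^2$. Averaging over $j$ gives

$$(1+\alpha)\Big(2\operatorname{Re}\langle\nabla f_\alpha(z),\rho h\rangle-\|\nabla f_\alpha(z)\|^2\Big)\ge(0.27-0.0101)\rho^2\ge\frac{\rho^2}4.\qquad∎$$

### C. Proof of Lemma II.1

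By homogeneity let $\|x\|=1$. On $\mathcal E(\varepsilon)$ we have $|\lambda-1|\le\varepsilon$. For a unit vector $h$,

$$h^*Yh=\int\big(\gamma-e^{-|y|^2/\lambda^2}\big)|v|^2\,d\widehat\pi_{x,h}.$$

For a standard Gaussian scalar $y$, we have $\mathbb Ee^{-|y|^2}=\gamma$. Moreover, $c_0=\mathbb E(\gamma-e^{-|y|^2})|y|^2$ equals $1/4$ over $\mathbb C$ and $2/(3\sqrt3)$ over $\mathbb R$. So the corresponding integral against $\pi_{x,h}$ at $\lambda=1$ equals $c_0|x^*h|^2$.

Fix $\varepsilon'>0$. By compactness and the continuity principle, if $\varepsilon$ is small enough in terms of $\varepsilon'$, then

$$\big|h^*Yh-c_0|x^*h|^2\big|\le\varepsilon'$$

for all unit $x,h$. Comparing a leading unit eigenvector $h$ with $x$ gives $|x^*h|^2\ge1-2\varepsilon'/c_0$. For sufficiently small absolute $\varepsilon'$ and $\varepsilon$, it follows that $\operatorname{dist}(\lambda h,x)\le1/10$. Lemma II.2 gives the probability bound. ∎

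## Appendix: Auxiliary Lemmas

The first lemma is Talagrand's ellipsoid theorem in the form needed above. Its proof uses the dual Sudakov inequality [26]: for any norm $\|\cdot\|_\circ$ on $\mathbb R^n$, a Euclidean ball of radius $R$ can be covered by at most $\exp(CR^2\,\mathbb E\|g\|_\circ^2/\varepsilon^2)$ balls of $\|\cdot\|_\circ$-radius $\varepsilon$.

**Lemma A.1.** *Use the notation of Section IV-A and put $\|u\|_\circ=\|M_u\|$. Let $\delta\in(0,1]$, and let $h$ be a finitely valued random unit vector with any law. There are functions $Z_0,Z_1,\dots$ of $h$, each determining the earlier ones, that satisfy (6). Each $Z_k$ determines a compact convex set that contains $h$ and has $\|\cdot\|_\circ$-diameter at most $\delta\ell_k$.*

*Proof.* For $k\ge0$ and each integer $p\ge1$, fix an $(\ell_k/4)$-net $\mathcal N_{k,p}$, for $\|\cdot\|_\circ$, of the centered Euclidean ball of radius $\ell_k\sqrt{p/\kappa}$. By the dual Sudakov inequality we can take $|\mathcal N_{k,p}|\le e^{C_0p}$.

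Let $\mathcal K_0$ be the Euclidean unit ball. Suppose we have a compact convex set $\mathcal K_k$ containing $h$. Let $u_k$ be its point of least Euclidean norm. Let $v_k$ be the point of least Euclidean norm in $\{v\in\mathcal K_k:\|v-h\|_\circ\le\ell_k/4\}$. Put

$$p_k=1+\big\lfloor\kappa\|v_k-u_k\|^2/\ell_k^2\big\rfloor,$$

and choose $y_k\in\mathcal N_{k,p_k}$ with $\|v_k-u_k-y_k\|_\circ\le\ell_k/4$. Then

$$\mathcal K_{k+1}=\{v\in\mathcal K_k:\|v-u_k-y_k\|_\circ\le\ell_{k+1}\}$$

contains $h$. The list $Y_k=(p_j,y_j)_{j<k}$ determines $\mathcal K_k$, and $\mathcal K_k$ has diameter at most $2\ell_k$.

The set $\mathcal K_{k+3}$ contains $h$ and has diameter at most $\ell_k/4$, so $\|v_k\|\le\|u_{k+3}\|$. Since $u_k$ is the projection of the origin onto $\mathcal K_k$,

$$\|v_k-u_k\|^2\le\|v_k\|^2-\|u_k\|^2\le\|u_{k+3}\|^2-\|u_k\|^2.$$

Summing gives $\sum_k\|v_k-u_k\|^2\le3$. Hence $\sum_k\ell_k^2p_k\le\frac43\ell_0^2+3\kappa\le5\kappa$.

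For fixed $k$, give each pair $(p,y)$ with $y\in\mathcal N_{k,p}$ the weight $e^{-(C_0+1)p}$. These weights sum to at most one, so Gibbs' inequality gives $H(p_k,y_k)\le(C_0+1)\mathbb Ep_k$. By subadditivity of entropy,

$$\sum_k\ell_k^2H(Y_k)\le C\sum_j\mathbb Ep_j\sum_{k>j}\ell_k^2\le C\kappa.$$

Finally take $Z_k=Y_{k+q}$, where $2^{1-q}\le\delta<2^{2-q}$. This shift multiplies the last bound by at most $4^q\le16/\delta^2$. ∎

The next lemma is the usual variance-completion argument for martingales.

**Lemma A.2.** *Let $X=\sum_{k=0}^KX_k$, where $X_k$ is $\mathcal F_{k+1}$-measurable and has conditional law $\mathcal N(0,v_k)$ given $\mathcal F_k$. Suppose $V=\sum_kv_k$ is integrable. Then*

$$W_2^2(\operatorname{Law}X,\mathcal N(0,1))\le\mathbb E|V-1|.$$

*Proof.* Choose $\mathcal F_k$-measurable $c_k\in[0,1]$ such that $\sum_{j\le k}c_j^2v_j=\min(1,\sum_{j\le k}v_j)$ for every $k$. With an independent standard Gaussian variable $g_0$, put

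$$X'=\sum_kc_kX_k+\sqrt{\max(1-V,0)}\,g_0.$$

The conditional variances of the increments of $X'$ add up to exactly $1$. The associated bounded exponential martingale gives $\mathbb Ee^{\mathrm isX'+s^2/2}=1$ for all real $s$, so $X'\sim\mathcal N(0,1)$. Since $(1-c_k)^2\le1-c_k^2$,

$$\mathbb E|X-X'|^2\le\mathbb E\Big[\sum_k(1-c_k^2)v_k+\max(1-V,0)\Big]=\mathbb E|V-1|.\qquad∎$$

The last two lemmas concern the function $F$ in (19).

**Lemma A.3.** *For all $\alpha\ge0$ and $s\in\mathbb C$,*

$$(1+\alpha)\big(2\operatorname{Re}(\bar s\,\psi(1+s))-1.01\,|\psi(1+s)|^2\big)\ge F(s)-0.01|s|^2.$$

*Proof.* If $s=-1$, the left side is zero and $F(s)=-3$. Otherwise write $1+s=re^{\mathrm i\varphi}$ with $r>0$, and abbreviate $\psi=\psi(1+s)$. Put

$$\chi=\cos\varphi,\qquad S=|s|^2=1+r^2-2r\chi,\qquad\zeta=\sqrt{\frac{r^2+\alpha}{1+\alpha}}.$$

Then $\zeta$ lies between $r$ and $1$, and

$$a:=(1+\alpha)|\psi|=\frac{r|r^2-1|}{\zeta(1+\zeta)}.$$

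Suppose first that $r\ge1$. Then $a\ge r-1\ge|\psi|$, and the left side equals

$$a\big(2(r-\chi)-1.01|\psi|\big)\ge0.99(r-1)^2.$$

If $p\ge0$, this suffices because $r-1\ge p$. If $p<0$, then $S\ge2p_-$ and so $F(s)\le0$.

Now suppose that $r<1$. Then $r(1-r^2)/2\le a\le1-r$ and $|\psi|\le1-r\le|s|$. The left side equals $a(2(\chi-r)-1.01|\psi|)$, which is at least $T-0.01S$, where

$$T=a(2\chi-1-r).$$

It remains to prove $T\ge F(s)$. Put $u=p_-=1-r\chi$, and note that $u-S=r(\chi-r)$ and $2u-S=1-r^2$.

*Case $\chi\le r$.* Here $F(s)=-u^2-2\cdot\mathbf 1_{\{\chi\le0\}}$, and

$$-T\le(1-r)(1+r-2\chi)=(1-\chi)^2-(r-\chi)^2.$$

This is at most $u^2$ if $\chi>0$. It is at most $3\le u^2+2$ if $\chi\le0$.

*Case $\chi>r$.* Here $F(s)=u^2-2uS$ and $T=a(\chi-r)-a(1-\chi)$. The first term satisfies

$$a(\chi-r)\ge\tfrac12(2u-S)(u-S).$$

The function $(u+S)(1+\chi)=(2+r^2-3r\chi)(1+\chi)$ is concave in $\chi$. It is at least $2(1-r)$ at $\chi=r$ and at $\chi=1$, and hence between them. Since $S\ge1-\chi^2$,

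$$a(1-\chi)\le\frac{(1-r)S}{1+\chi}\le\tfrac12S(u+S).$$

Subtracting the two bounds gives $T\ge u^2-2uS$. ∎

**Lemma A.4.** *Let $y,y'$ be independent standard Gaussian scalars in $\mathbb H$. If $\tau\in\mathbb R$, $\nu\ge0$ and $\tau^2+\nu^2\le1/100$, then*

$$\mathbb E\,|y|^2F(\tau+\nu y'/y)\ge0.28(\tau^2+\nu^2).$$

*Proof.* Let $\widetilde{\mathbb P}$ be the probability measure with density $|y|^2$, and let $\widetilde{\mathbb E}$ be its expectation. Write $y'/y=X+\mathrm iY$ and $s=\tau+\nu y'/y$. Then $p=\tau+\nu X$ and $p_-\le|\tau|+\nu X_-$. The event $p\le-1$ forces $\nu X_-\ge0.9$.

*Real case.* Under $\widetilde{\mathbb P}$, the variable $X$ has density $\frac2\pi(1+u^2)^{-2}$. Thus

$$\widetilde{\mathbb E}p^2=\tau^2+\nu^2,\qquad\widetilde{\mathbb E}X_-=\frac1\pi,\qquad\widetilde{\mathbb E}X_-^2=\frac12,$$

$$\widetilde{\mathbb E}X_-^2\min\Big(1,\frac{X_-}{10}\Big)\le\frac2\pi\Big(\frac{\log101-100/101}{20}+\frac1{10}\Big)<0.18.$$

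For $a,u\ge0$ we have

$$(a+u)^2\min(1,a+u)\le a^3+3a^2u+3au^2+u^2\min(1,u).$$

Consequently,

$$\widetilde{\mathbb E}\,p_-\min(p_-,|s|^2)\le|\tau|^3+\tfrac3\pi\tau^2\nu+\tfrac32|\tau|\nu^2+0.18\nu^2\le0.2\tau^2+0.33\nu^2.$$

Also $\widetilde{\mathbb P}(p\le-1)\le\frac2{3\pi}(\nu/0.9)^3\le0.03\nu^2$. Hence $\widetilde{\mathbb E}F(s)\ge0.6\tau^2+0.28\nu^2$.

*Complex case.* Given $y$, the variables $X,Y$ are independent with law $\mathcal N(0,1/(2|y|^2))$. Using $\mathbb E|y|=\sqrt\pi/2$ and $\mathbb E|y|^{-1}=\sqrt\pi$, we find

$$\widetilde{\mathbb E}X^2=\widetilde{\mathbb E}Y^2=\widetilde{\mathbb E}X_-^3=\tfrac12,\qquad\widetilde{\mathbb E}X_-=\widetilde{\mathbb E}X_-^2=\widetilde{\mathbb E}X_-Y^2=\tfrac14.$$

Thus $\widetilde{\mathbb E}p^2=\tau^2+\nu^2/2$. Using $\frac54|\tau|\nu\le\frac{25}{16}\tau^2+\frac14\nu^2$, we get

$$\widetilde{\mathbb E}\,p_-|s|^2\le|\tau|^3+\tfrac34\tau^2\nu+\tfrac54|\tau|\nu^2+\tfrac34\nu^3\le|\tau|^3+\tfrac{37}{16}\tau^2\nu+\nu^3\le0.34\tau^2+0.1\nu^2.$$

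Finally, $\widetilde{\mathbb P}(|y'/y|\ge R)=(1+R^2)^{-2}$, so by symmetry $\widetilde{\mathbb P}(p\le-1)\le\frac12(\nu/0.9)^4\le0.01\nu^2$. Hence $\widetilde{\mathbb E}F(s)\ge0.32\tau^2+0.28\nu^2$. ∎
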